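\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\lfdr}{\mathrm{lfdr}}
\newcommand{\eps}{\varepsilon}

\title{A Price and a Random List:\\ Short Proofs of the Guarantees for Ranking by Lifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ranking by Lifts, due to Basu and Berman, selects profitable treatments from many A/B tests while limiting a cost-weighted false discovery rate (FDR). Their main result is that the oracle rule is valid and rank-optimal and that its data-driven version is asymptotically valid. We give short, self-contained proofs of all three assertions. For optimality, the algorithm is recognized as a sign test on one linear score, so that the Neyman--Pearson inequality replaces the exchange argument. For asymptotic validity, we list the experiments in a random order biased by cost and examine the first one rejected. A union bound then suffices, with no law of large numbers and no estimate of the number of rejections. This argument gives a finite-sample bound and allows arbitrary positive costs, whereas the original argument is carried out for equal costs.
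\end{abstract}

\section{Introduction}

A firm that runs thousands of A/B tests has to choose which of the tested changes to adopt. Each adoption has a cost, and that cost is wasted if the change brings no improvement. The weighted FDR of \citet{BH97} measures the expected share of spending that is wasted. Procedures based on the local false discovery rate (lfdr) were developed by \citet{SC07} for equal costs and by \citet{BCDS18} for unequal ones. \citet{BB24} took profit as the objective and obtained a greedy knapsack rule, Ranking by Lifts (RBL), in which both values and weights can be negative.

Their main result consists of three propositions: validity of the oracle rule, optimality of its ranking, and asymptotic validity of the data-driven rule. This note proves all three, under the same numbers. The first already has a one-line proof, which we keep. The other two proofs are replaced.

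\subsection{Optimality Through a Price}

The original optimality proof sorts the experiments into four quadrants, assumes that randomization fills the knapsack exactly, and considers the additions, removals and swaps that might improve it. We attach a price $t$ to capacity and check that RBL follows the sign of $\text{value}-t\cdot\text{weight}$. One summation then compares RBL with all competing decisions.

This summation is classical \citep{NP33,Everett63}, and \citet{BCDS18} already write their oracle as a sign test for nonnegative values. We do not claim to improve on the classical inequality. The simplification is that it applies to RBL directly, negative values included.

\subsection{Validity Through a Random List}

The original proof of asymptotic validity bounds the average estimation error over all $m$ experiments and multiplies it by $m/K$, where $K$ is the number of rejections. It must then prove that $m/K=O_P(1)$. For this it introduces an empirical capacity curve and a random threshold and uses a law of large numbers for estimated indicators. Bounded convergence finishes the proof. Costs are set to one at the outset, and the law of large numbers is unavailable for costs such as $c_i=2^{-i}$.

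Our proof has none of these steps. In a suitable random list of the experiments, the weighted FDR is the probability that the first rejected experiment is a false discovery. That experiment is very likely to be near the top of the list, so only a few estimates have to be accurate. To our knowledge this argument is new. Its ingredients are credited in Section~\ref{sec:related}.

\subsection{Executive Summary}
\begin{itemize}
\item Oracle RBL controls the weighted FDR, and no decision of equal or smaller total weight has a larger posterior expected profit.
\item A decision that violates the ranking can be strictly improved, in both profit and total weight, by one that follows the ranking and randomizes at most one experiment.
\item Data-driven RBL is asymptotically valid however unequal the costs are.
\end{itemize}

\subsection{Paper Organization}
Sections~\ref{sec:problem} and~\ref{sec:oracle} recall the problem and the algorithm. Section~\ref{sec:guarantees} contains the three propositions and their proofs. Section~\ref{sec:examples} uses small examples to explain the form of the statements. Sections~\ref{sec:related} and~\ref{sec:discussion} cover related work and the scope of the arguments.

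\section{Problem Formulation}\label{sec:problem}

There are $m$ experiments, and $X$ denotes all the data. In experiment $i$ the champion and the challenger have conversion rates $p_{i0}$ and $p_{i1}$. The lift is $\ell_i=p_{i1}/p_{i0}-1$, and $\theta_i=\ind\{\ell_i>0\}$. The lifts are random and integrable, and probabilities refer to their joint law with $X$. The baseline profits $\Pi_i>0$, the switching costs $c_i>0$ and the level $\alpha\in(0,1)$ are known constants.

A decision $\delta\in\{0,1\}^m$ is a function of $X$, where $\delta_i=1$ means that null hypothesis $i$ is rejected and the challenger is adopted. Its expected profit is $\E\sum_i\Pi_i\ell_i\delta_i$, and its error rate is
\[
\FDR(\delta)=\E\,\frac{\sum_i c_i\delta_i(1-\theta_i)}{\sum_i c_i\delta_i},
\qquad 0/0:=0 .
\]
The aim is a large expected profit with $\FDR(\delta)\le\alpha$.

\section{The Oracle Procedure}\label{sec:oracle}

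\subsection{Values and Weights}

Put $u_i=\E[\ell_i\mid X]$ and $q_i=P(\theta_i=0\mid X)$. The oracle uses an lfdr statistic $L_i$. The basic choice is $L_i=q_i$, but we allow any finite function of $X$ with $L_i\ge q_i$. The value and the weight of experiment $i$ are
\[
v_i=\Pi_i u_i,\qquad w_i=c_i(L_i-\alpha).
\]
For $\delta\in[0,1]^m$, whose fractional entries are read as rejection probabilities, let
\[
V(\delta)=\sum_i v_i\delta_i,\qquad W(\delta)=\sum_i w_i\delta_i .
\]
Then $V$ is the posterior expected profit, and $W\le0$ is the knapsack constraint.

In the normal model of \citet{BB24}, the estimated log relative risk has standard error $S_i$, its standardized version $H_i$ has a normal mixture density $f$, and
\[
u_i=\frac{\lfdr(H_i)}{\lfdr(H_i+S_i)}-1,\qquad \lfdr(h)=\frac{\pi_0\,\varphi(h)}{f(h)},
\]
where $\varphi$ is the standard normal density and $\pi_0$ is the null probability. The proofs below do not use these formulas.\footnote{For the weights, Basu and Berman replace $\varphi(h)$ by $\varphi(\max(h,0))$. With null probability $P(\ell_i\le0)$ this gives $L_i\ge q_i$, because $\varphi(h-x)\le\varphi(\max(h,0))$ for $x\le0$. The proofs also do not use the meaning of $\theta_i$, so they apply equally to the two-sided lfdr with $\theta_i=\ind\{\ell_i\ne0\}$.}

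\subsection{The Greedy Knapsack Algorithm}

Table~\ref{tb:quadrants} shows the four quadrants. The description below also fixes the treatment of zeros and ties.

\begin{table}[ht]
\centering
\caption{The quadrants of \citet{BB24}}\label{tb:quadrants}
\smallskip
\begin{tabular}{|c|c|c|}\hline
 & $w_i>0$ & $w_i<0$\\ \hline
$v_i>0$ & II: ranked, starts outside & I: always inside\\ \hline
$v_i<0$ & III: always outside & IV: ranked, starts inside\\ \hline
\end{tabular}
\end{table}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{The RBL Algorithm}
\begin{description}
\item[Step 1.] Start from the baseline $b$, where $b_i=1$ if $w_i<0$ or $w_i=0<v_i$, and $b_i=0$ otherwise.
\item[Step 2.] Call $i$ \emph{ranked} if $v_iw_i>0$. Sort the ranked experiments by decreasing $r_i=v_i/w_i$, breaking ties by index.
\item[Step 3.] In that order, reverse their decisions from $b_i$ to $1-b_i$. Stop before the first reversal that would take $W$ above $0$. Call the result $\delta^*$.
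\end{description}
\end{minipage}}
\end{center}

The baseline minimizes $W$ over $[0,1]^m$, and reversing decision $i$ raises $W$ by $|w_i|$. In particular $W(b)\le W(\delta^*)\le0$.

Basu and Berman prove optimality with the last reversal randomized. We define this version for any budget $\beta\ge W(b)$. Run Step 3 with $\beta$ in place of $0$. If some reversal does not fit, carry out the fraction of it that brings $W$ to $\beta$, stop, and let the \emph{price} $t$ be its ratio. If all reversals fit, let $t=0$. The resulting decision $d^\beta$ has $W(d^\beta)\le\beta$, and
\begin{equation}\label{eq:slack}
t=0\qquad\text{or}\qquad t>0\ \text{ and }\ W(d^\beta)=\beta .
\end{equation}
Their randomized rule is $d^0$, and $\delta^*=d^\beta$ for $\beta=W(\delta^*)$.

A decision $\delta$ \emph{violates the ranking} if there are ranked $i,j$ with $r_i>r_j$, $\delta_i\ne1-b_i$ and $\delta_j\ne b_j$. Such a decision starts a later reversal before finishing an earlier one.

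\section{Statistical Guarantees}\label{sec:guarantees}

\subsection{Properties of the Oracle Procedure}

\begin{proposition}[Validity]\label{prop:valid}
$\FDR(\delta^*)\le\alpha$.
\end{proposition}

\begin{proof}
Given $X$, the expected false discovery proportion is zero if $\delta^*=0$. Otherwise it is
$\sum_i c_i\delta^*_iq_i/\sum_i c_i\delta^*_i\le\alpha+W(\delta^*)/\sum_i c_i\delta^*_i\le\alpha$.
\end{proof}

\begin{proposition}[Optimality]\label{prop:opt}
Fix the data and let $\delta\in[0,1]^m$.
\begin{enumerate}
\item[(a)] If $i$ is in quadrant I or III and $\delta_i\ne b_i$, then replacing $\delta_i$ by $b_i$ strictly raises $V$ and strictly lowers $W$.
\item[(b)] If $W(\delta)\le\beta$, then $V(\delta)\le V(d^\beta)$. The inequality is strict if $\delta$ violates the ranking.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) is read off the signs in Table~\ref{tb:quadrants}. For (b), write $d=d^\beta$ and $s_i=v_i-tw_i$. Then
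\begin{equation}\label{eq:sign}
d_i=1\ \text{ if } s_i>0,\qquad d_i=0\ \text{ if } s_i<0 .
\end{equation}
Indeed, a ranked $i$ has $s_i=w_i(r_i-t)$, with $d_i=\ind\{w_i>0\}$ if $r_i>t$ and $d_i=\ind\{w_i<0\}$ if $r_i<t$. Any other $i$ has either $w_i\le0\le v_i$ and $d_i=1$, or $v_i\le0\le w_i$ and $d_i=0$.

By \eqref{eq:sign}, $s_i(d_i-\delta_i)=|s_i|\,|d_i-\delta_i|$ for every $i$. Summing gives
\begin{equation}\label{eq:gap}
V(d)-V(\delta)=t\,\{W(d)-W(\delta)\}+\sum_i|s_i|\,|d_i-\delta_i| ,
\end{equation}
and the first term on the right is nonnegative by \eqref{eq:slack}. If the pair $i,j$ violates the ranking, then $r_i>t$ or $r_j<t$, so the $i$th or the $j$th summand is positive.
\end{proof}

Part (a) is the exact optimality of quadrants I and III. Part (b) gives rank-optimality within and across quadrants II and IV, through three choices of $\beta$.
\begin{itemize}
\item With $\beta=0$, randomized RBL maximizes $V$ under the knapsack constraint. Taking expectations, it has the largest expected profit among all rules that meet this constraint almost surely.
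\item With $\beta=W(\delta^*)$, unrandomized RBL is optimal for the capacity it uses.
\item With $\beta=W(\delta)$, any $\delta$ that violates the ranking earns strictly less than $d^\beta$. Such a $\delta$ has $W(\delta)>W(b)$, and $d^\beta$ is continuous in $\beta$. A slightly smaller budget therefore gives both strictly more value and strictly less weight than $\delta$.
\end{itemize}

\subsection{Properties of the Data-Driven Procedure}

The data-driven rule $\widehat\delta$ runs Steps 1--3 with estimates $\widehat u_i$ and $\widehat L_i\ge0$, each of which may depend on all of $X$. For $\eps>0$, call experiment $i$
\[
\textit{clear}\ \text{ if } u_i>\eps \text{ and } L_i<\alpha-\eps,
\qquad
\textit{accurate}\ \text{ if } |\widehat u_i-u_i|\le\eps \text{ and } |\widehat L_i-L_i|\le\eps .
\]
An experiment that is both clear and accurate is estimated to lie in quadrant I, so it is rejected. We use two assumptions.
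\begin{enumerate}
\item[(A1)] The pairs $(u_i,L_i)$ are i.i.d., with a law that does not depend on $m$, and $P(u_1>0,\,L_1<\alpha)>0$.
\item[(A2)] For each $\eps>0$, $\eta_m(\eps):=\max_{i\le m}P(i\text{ is not accurate})\to0$ as $m\to\infty$.
\end{enumerate}
Let $\gamma(\eps)$ be the probability that a given experiment is clear. By (A1) it is positive for all small $\eps$.

\begin{proposition}[Asymptotic Validity]\label{prop:asym}
Assume (A1). For all positive costs and profits, which may vary with $m$, all $\eps>0$ and all integers $1\le k\le m$,
\begin{equation}\label{eq:bound}
\FDR(\widehat\delta)\le\alpha+\eps+k\,\eta_m(\eps)+\{1-\gamma(\eps)\}^k .
\end{equation}
If (A2) also holds, then $\limsup_{m\to\infty}\FDR(\widehat\delta)\le\alpha$.
\end{proposition}

\begin{proof}
Give the experiments independent exponential clocks with rates $c_i$, independent of $X$, and list them in the order in which the clocks ring. Let $J$ be the first rejected experiment in the list. If nothing is rejected, put $q_J=\widehat L_J=0$. Otherwise $P(J=i\mid X)=c_i\widehat\delta_i/\sum_jc_j\widehat\delta_j$. Hence
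\[
\E\,q_J=\FDR(\widehat\delta)\qquad\text{and}\qquad\E\,\widehat L_J\le\alpha ,
\]
where the inequality holds because the algorithm enforces $\sum_ic_i\widehat\delta_i(\widehat L_i-\alpha)\le0$.

Let $A$ be the event that the first $k$ experiments in the list are all accurate and at least one of them is clear. Since the list is independent of $X$, conditioning on it and taking a union bound gives
\[
P(A^c)\le k\,\eta_m(\eps)+\{1-\gamma(\eps)\}^k .
\]
On $A$, one of the first $k$ experiments is rejected. So $J$ is among them and is accurate, and $q_J\le L_J\le\widehat L_J+\eps$. Off $A$, we have $q_J\le1\le\widehat L_J+1$. Thus $\E\,q_J\le\alpha+\eps+P(A^c)$, which gives \eqref{eq:bound}. Finally let $m\to\infty$, then $k\to\infty$, then $\eps\to0$.
\end{proof}

\noindent\textbf{Remark (the original hypotheses).}
Basu and Berman introduce their assumptions in the course of their proof. They correspond to ours as follows.

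First, they take $(H_i,S_i)$ to be i.i.d.\ with $P\{\lfdr(H+S)<\lfdr(H)\le\alpha\}>0$. In their model this implies (A1). If $g$ is the prior of the standardized effect, then
\[
1/\lfdr(h)=\pi_0^{-1}\int e^{xh-x^2/2}\,g(dx).
\]
Their condition forces $g((0,\infty))>0$, since otherwise this function is nonincreasing. The function is convex and then tends to infinity as $h\to\infty$, so it is eventually strictly increasing. Hence $u_i>0$ and $L_i<\alpha$ whenever $H_i$ is large enough, which has positive probability. This covers both the exact and the adjusted weights, since each has $L_i$ at most a constant multiple of $\lfdr(H_i)$ when $H_i\ge0$.

Second, they assume that the lfdr estimate is consistent. They use this explicitly at $H_i$. They use it implicitly at $H_i+S_i$, when they replace the estimated frequency of quadrant I by its true probability. Consistency at both points gives consistency of $\widehat u_i$ by continuous mapping. Their proof, for equal costs, uses consistency on average over $i$. Ours needs no more in that case: each position in the list then holds a uniformly distributed index, so the maximum defining $\eta_m$ can be replaced by the average.

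\section{Numerical Illustrations}\label{sec:examples}

The original propositions are stated in words. The following examples show why we formalize them as above, and none is needed for the proofs. Throughout, $\alpha=0.1$, $c_i=1$ and $L_i=q_i$.

\paragraph{Optimality at the full budget needs randomization.}
Let $L=(0.06,0.11,0.14)$ and $v=(1,1,3)$. Then $\delta^*=(1,1,0)$ earns $2$, while the feasible decision $(1,0,1)$ earns $4$. The rule $d^0=(1,1,3/4)$ has price $75$ and earns $4.25$. The gap of $0.25$ is $|v_2-75w_2|$, in agreement with \eqref{eq:gap}.

\paragraph{Validity concerns the unrandomized rule.}
Let $L=(0.06,0.12)$ and $v=(-1,1)$. Then $d^0=(1/2,1)$ has posterior FDR $(0.09+0.12)/2>\alpha$, although $W(d^0)=0$. The implemented rule $\delta^*=(1,1)$ has posterior FDR $0.09$.

\paragraph{Improvements lower the total weight.}
Basu and Berman describe their improvements as lowering the FDR, and what their argument tracks is capacity, that is, $W$. The ratio itself can rise. If $L=(0.02,0.08)$ and both values are positive, both experiments are in quadrant I. Adding the second to the first lowers $W$ from $-0.08$ to $-0.10$ but raises the posterior FDR from $0.02$ to $0.05$.

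\paragraph{Competitors must meet the knapsack constraint.}
Let $m=1$. With equal probabilities, let $X\sim N(0,1)$ with zero lift or $X\sim N(1,1)$ with a fixed positive lift. RBL rejects when $L_1\le\alpha$, so its FDR is at most $\alpha P(L_1\le\alpha)<\alpha$. A slightly higher threshold earns more and still has FDR below $\alpha$. Proposition~\ref{prop:opt} therefore does not extend to all rules with $\FDR\le\alpha$.

\paragraph{The estimated values cannot be arbitrary.}
Let the $L_i$ be i.i.d.\ and continuous with $P(L_1>\alpha)>0$. At the index with the largest $L_i$ set $(\widehat u_i,\widehat L_i)=(1,0)$, and elsewhere set $(\widehat u_i,\widehat L_i)=(-1,L_i)$. Each $\widehat L_i$ is wrong with probability $1/m$. Yet RBL rejects only that one index, so its FDR is $\E\max_iL_i$, whose limit exceeds $\alpha$. Some condition on $\widehat u_i$, as in (A2), is therefore needed in any proof.

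\section{Additional Related Work}\label{sec:related}

The ratio rule for the fractional knapsack problem is due to \citet{Dantzig57}. Reversing items with negative value and weight is a standard reduction \citep{MT90}. \citet{SFZ26} review the link between that problem and the Neyman--Pearson lemma in policy learning. In multiple testing, a similar division into four groups appears in \citet{GFJS23}, which we cite from memory. \citet{HLG26} derive an optimal ranking for positive utilities using a Lagrange multiplier. \citet{HR21} study optimal rules under the unconditional FDR constraint, which the fourth example above shows to be a different problem.

Asymptotic validity of plug-in lfdr rules goes back to \citet{SC07}. Theorem 2 of \citet{BCDS18} treats unequal costs for a ratio-of-expectations error rate, under moment conditions on the costs. It also gives asymptotic optimality, which is not part of the result considered here.

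Reading an FDR as the probability that a single discovery is false is a familiar idea; see \citet{Storey03}. Our random list is a size-biased permutation, and its construction from exponential clocks is standard \citep{PT15}. Expressing a ratio of set sizes through the first element in a random order is the idea behind min-wise hashing \citep{Broder97}. What we add is the use of this device to confine the effect of estimation error to $k$ experiments chosen independently of the data.

\section{Discussion}\label{sec:discussion}

Each proof uses little of the algorithm. Optimality rests on the sign property \eqref{eq:sign} and the stopping property \eqref{eq:slack}. Asymptotic validity does not use the ranking at all. The bound \eqref{eq:bound} holds for every rule that satisfies the estimated knapsack constraint and rejects the whole of the estimated quadrant I. It therefore also covers an exact integer solution of the estimated knapsack problem.

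Independence enters only through the probability that none of the first $k$ experiments is clear. For dependent experiments, any bound on that probability can take the place of $\{1-\gamma(\eps)\}^k$. As in the original analysis, the posterior model is taken to be correct and the consistency of the estimates is assumed.

\end{document}
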